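# Nonserial Dynamic Programming for Resource Allocation on Trees and Bounded-Treewidth Graphs: Removing the Quadratic Dependence on the Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies exact dynamic programming (DP) for a nonconvex resource allocation problem with $n$ variables over a finite set $C$, arbitrary costs, and a budget with $|B|$ quantization levels. For a tree interaction graph, Sou, Sandberg and Johansson obtained the computation effort $O(n|C|^2|B|^2)$. This is reduced to $O(n|C|^2|B|^{3/2}\log|B|)$. For fixed treewidth and fixed $\delta\in(0,1/2]$, the effort is $n(|C|\log n)^{O(\log(1/\delta))}|B|^{1+\delta}$. Thus the budget exponent can be brought arbitrarily close to one, with effort polynomial in $|C|$ and nearly linear in $n$. A second procedure needs no quantization. On trees, for every fixed integer $r\ge1$, its effort is $n|C|^r(|C|+P^{1/r})P$ up to logarithmic factors, where $P$ bounds the number of Pareto-optimal points of every subproblem. Both procedures are deterministic and only add and compare costs.**

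## I. Introduction

### A. Problem Statement

The following resource allocation problem is considered:

$$\begin{aligned}\underset{x_1,\dots,x_n\in C}{\text{minimize}}\quad&\sum_{k=1}^mF_k(X_k)\\ \text{subject to}\quad&\sum_{i=1}^ng_i(x_i)\le b.\end{aligned}\tag{1}$$

Here $C$ is finite, the $X_k$ are distinct sets of variables, and each $F_k$ takes values in $\mathbb R\cup\{\infty\}$. The functions $g_i$ and the budget $b$ are nonnegative. Assignments of infinite cost count as infeasible. Two variables are adjacent in the *interaction graph* $H$ when some $X_k$ contains both.

The problem is *quantized* if, after scaling, $b$ and all values of the $g_i$ are integers. Then $B=\{0,1,\dots,b\}$. This is the setting of [1].

Without quantization, a different parameter is used. A *subproblem* of (1) is obtained by deleting any of the terms $F_k$ and $g_i$ and fixing any of the variables. Let $P$ be the largest number of Pareto-optimal pairs (resource use, cost) among the feasible solutions of a subproblem. For quantized problems $P\le|B|$.

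Additions, comparisons, index operations and function evaluations each count as one unit of effort. To keep logarithms positive, let $n,|B|\ge4$ and $|C|\ge2$.

### B. Motivations

Problem (1) adds a budget to the nonserial problems of Bertele and Brioschi [2]. In the appliance scheduling application of [1], $C$ is the set of time slots and $|B|$ is the resolution of the budget, so both can be large. If $H$ is a line, standard DP needs effort $O(n|C|^2|B|)$. The main result of [1] is the bound $O(n|C|^2|B|^2)$ for trees. The extra factor $|B|$ comes from merging the tables of two subtrees by a $(\min,+)$ convolution. Treating edges and merges separately refines the bound to

$$O\big(n|C|^2|B|+n|C||B|^2\big).\tag{2}$$

Two ways to reduce the quadratic term are known. The first is faster convolution. General $(\min,+)$ convolution was long conjectured to need essentially quadratic time (see [3]). Alman and Vassilevska Williams [4] refuted this, with an exponent close to two. The exponent $3/2$ is known for monotone integer sequences with entries $O(|B|)$ [5], which restricts the costs.

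The second is to pass one table through the other subtree, node by node. This gives effort $O(n|B|)$ for knapsack with out-tree precedence constraints [6]. Kumabe, Maehara and Sin'ya [7] extended the idea to tree automata, and theirs is the closest earlier method. For (1) their recursion costs $n^{O(\log|C|)}|B|$. They point out [7, Remark 1] that it is only quasi-polynomial when the number of transitions grows polynomially.

Without quantization, the standard approach maintains Pareto lists [8], [9], and merging two lists again takes quadratic effort. To the author's knowledge, no published method for arbitrary costs is polynomial in both $n$ and $|C|$ with a budget exponent below that of general convolution.

### C. Contributions of the Paper

Section II presents two procedures and applies them to trees. The first solves the quantized problem with effort $O(n|C|^2|B|^{3/2}\log|B|)$. More generally, for each fixed $j\ge1$ it has effort

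$$O\Big(n^j\,|C|^{j+1}\big(|C|+|B|^{2^{-j}}\big)\,|B|\log|B|\Big).$$

The second allows real resource values. Its effort is nearly linear in $n$, polynomial in $|C|$, and has exponent $1+1/r$ in $P$, for any fixed $r$.

Section III treats other interaction graphs. For fixed treewidth, a balanced decomposition makes the first procedure nearly linear in $n$ for every fixed $j$. It also gives the bound $n|B|(|C|\log n)^{O(\log\log|B|)}$. The feedback vertex set bound of [1] is improved as well.

Both procedures use the stored optimal solutions in addition to their values. A table holds few solutions, so at any branching inside its subtree only few combinations of left and right parts occur in them.

Several ingredients are borrowed. Passing a table through a subtree comes from [6], [7]. Extending stored optimal solutions under lexicographic tie-breaking resembles the witness propagation of [10]. The split into high and low degrees comes from triangle finding [11], [12]. The second procedure uses the Loomis–Whitney inequality [13] and its algorithmic form [14], [15]. A trade-off of similar shape is known for Steiner trees [16], where tables are indexed by sets of terminals.

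## II. Dynamic Programming with Tree Interaction Graph

### A. Decomposition and Tie-Breaking

The procedures are described on a tree decomposition, so that Section III can reuse them. A *decomposition* is a rooted tree $T$ with $\nu$ nodes, each having at most two children and a bag $V_t$ of variables. Every $X_k$ lies in some bag, and the bags containing any given variable form a nonempty connected set.

Write $T_t$ for the subtree rooted at $t$. A node counts as its own ancestor. A *join node* has two children, and the child with the smaller subtree is *light* (ties are broken arbitrarily). Put

$$M=\max_t|C|^{|V_t|},\qquad Q=\max_{t\text{ join node}}|C|^{|V_t|},$$

with $Q=1$ if there is no join node.

Suppose $H$ is a tree, and root it. Replace a vertex $i$ with $a$ children by a downward path of $a+1$ nodes with bag $\{x_i\}$. For each child $i'$, attach a node with bag $\{x_i,x_{i'}\}$ to a different one of the first $a$ path nodes, and hang the path of $i'$ below it. This gives

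$$\nu\le3n,\qquad Q=|C|,\qquad M=|C|^2.\tag{3}$$

A forest is handled by first adding edges.

Let $S_t$ be the intersection of $V_t$ with the parent's bag, empty at the root. Node $t$ *owns* the variables in $V_t\setminus S_t$, so each variable has exactly one owner. Assign each $F_k$ to one node whose bag contains $X_k$.

- A *choice* at $t$ is an assignment to $V_t$. Its *cost* is the sum of the terms assigned to $t$. Its *load* is the sum of $g_i$ over the variables owned by $t$. Choices of infinite cost are deleted.
- A *labeling* selects one choice at each node of some set. Its cost and load are the sums over these choices.
- A *plan* at $t$ is a labeling of $T_t$ in which adjacent nodes agree on shared variables. Its *state* is its assignment to $S_t$. The restriction of a plan $x$ to $T_u$ is written $x|_u$.

Plans at the root correspond to the finite-cost assignments of (1), with the same cost and resource use. The cost and load of each choice, and the states it prescribes at its node and at the children, are tabulated in advance. For all decompositions used below this takes effort $O(\nu M)$.

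Order the choices at each node arbitrarily. For labelings of the same node set, write $y\prec y'$ if the triple (cost, load, list of choices in the preorder of $T$) is lexicographically smaller for $y$. This is a strict total order. Two facts follow from the definitions.

**(F1)** If $y\prec y'$ and $z$ labels a disjoint node set, then $y\cup z\prec y'\cup z$.

**(F2)** Let $x$ be a plan at $t$ and $u\in T_t$. Replacing $x|_u$ by a plan at $u$ with the same state yields a plan at $t$ with the same state as $x$.

### B. Quantized Budget

A plan of load at most $b$ is *best* if it is $\prec$-least among the plans at its node with the same state and load. By (F1), (F2) and nonnegativity of loads, restrictions of best plans are best.

A *table* at a node has one cell for each state and each load in $B$. An object *offered* to a table is discarded if its load exceeds $b$. Otherwise its cell keeps the $\prec$-smaller of the object and the current occupant, if there is one. The main procedure is as follows.

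**step 0 (initialization):** Fix an integer $j\ge1$. Visit the nodes from the leaves upward, filling a table $A_t$ at each node $t$ by step 1 or step 2.

**step 1 (at most one child):** At a leaf, offer every choice. At a node with one child $c$, offer every plan formed by a choice at $t$ and a compatible plan in $A_c$.

**step 2 (join node):** Let $c,d$ be the children, with $d$ light. For each choice $\alpha$ at $t$, let $E\subseteq A_c$ and $L\subseteq A_d$ consist of the plans with the states prescribed by $\alpha$.

- If $|T_d|>|B|$, offer $\alpha\cup e\cup y$ for all $e\in E$ and $y\in L$.
- Otherwise call $\mathrm{Extend}_j(d,E)$ with $L(e)=L$ for all $e$. Offer $\alpha\cup e\cup y$ for every returned pair $(e,y)$.

**step 3 (output):** Return the cheapest plan in the root table, or report infeasibility if that table is empty.

The input of $\mathrm{Extend}_\ell(t,E)$, for a level $0\le\ell\le j$, satisfies three conditions.

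**(I1)** The *entries* $e\in E$ have distinct loads in $B$. Each consists of best plans at the same $j-\ell+1$ nodes. The subtrees of these nodes are disjoint from each other and from $T_t$.

**(I2)** Each entry points to a *catalog* $L(e)$, which is a set of best plans at $t$. Entries may share a catalog. All plans in all catalogs of the call have the same state.

**(I3)** Each catalog has at most $|B|^{2^{\ell-j}}$ plans. The catalog sizes, with a shared catalog counted once, sum to at most $|B|$.

A *pair at* $u\in T_t$ consists of an entry $e\in E$ and any plan $y$ at $u$. It is identified with the labeling $e\cup y$, and its state is that of $y$. The subroutine keeps its own tables $Z_u$ of pairs.

**step E0 (base case):** If $\ell=0$, offer to $Z_t$ every pair $(e,y)$ with $y\in L(e)$, and go to step E3.

**step E1 (restriction):** For every catalog $L$ and every $u\in T_t$, form $L_u=\{x|_u:x\in L\}$.

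**step E2 (extension):** Visit the nodes $u\in T_t$ from the leaves upward, and fill $Z_u$ as follows.

**E2-1:** If $u$ is a leaf, offer every $(e,z)$ with $z\in L(e)_u$.

**E2-2:** If $u$ has one child $c$, then for each $(e,y)\in Z_c$ offer every $(e,z)$ with $z\in L(e)_u$ and $z|_c=y$.

**E2-3:** If $u$ has children $u_1,u_2$, do the following for each choice $\alpha$ at $u$.

- For each catalog $L$, form a bipartite graph $D(L,\alpha)$ on $L_{u_1}$ and $L_{u_2}$. It has an edge $\{y,y'\}$ whenever $\alpha\cup y\cup y'\in L_u$.
- Direct each edge away from its end in $L_{u_1}$ if that end has degree at most $\sqrt{|L|}$, and toward that end otherwise.
- For both $(c,d)=(u_1,u_2)$ and $(c,d)=(u_2,u_1)$, call $\mathrm{Extend}_{\ell-1}(d,E')$. The entries of $E'$ are the labelings $e\cup y$ such that $(e,y)\in Z_c$ has the state prescribed by $\alpha$. The catalog of $e\cup y$ is the set of out-neighbors of $y$ in $D(L(e),\alpha)$.
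- For each returned pair $(e\cup y,y')$, offer $(e,\alpha\cup y\cup y')$.

**step E3 (return):** Return the contents of $Z_t$.

*Lemma 1:* If a call satisfies (I1)–(I3), then so does every call that it makes.

*Proof:* Every pair $(e,y)$ offered to $Z_c$ has $y\in L(e)_c$, so $y$ is best. Pairs in $Z_c$ with a common state have distinct loads. The subtrees $T_c$ and $T_d$ are disjoint and lie in $T_t$. This gives (I1). The new catalogs consist of restrictions of best plans, with the state that $\alpha$ prescribes at $d$. This gives (I2).

The graph $D(L,\alpha)$ has at most $|L_u|\le|L|$ edges. Vertices in $L_{u_1}$ have out-degree at most $\sqrt{|L|}$ by construction. At most $\sqrt{|L|}$ of them have degree above $\sqrt{|L|}$, and only these receive edges. Hence vertices in $L_{u_2}$ also have out-degree at most $\sqrt{|L|}\le|B|^{2^{\ell-1-j}}$. Each edge contributes to one out-neighborhood, so the new catalog sizes sum to at most $\sum_L|L|\le|B|$. This gives (I3). ■

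Call a pair at $u$ *unbeaten* if its load is at most $b$ and no pair at $u$ with the same state and load is $\prec$-smaller. The competitors may use any entry of the call and any plan at $u$, whether or not it comes from a catalog. Once offered to $Z_u$, an unbeaten pair stays there.

*Lemma 2:* The call $\mathrm{Extend}_\ell(t,E)$ returns every unbeaten pair $(e,x)$ at $t$ with $x\in L(e)$.

*Proof:* The proof is by induction on $\ell$. For $\ell=0$ the pair is offered in step E0. Let $\ell\ge1$.

First, $(e,x|_u)$ is unbeaten for every $u\in T_t$. Its load is at most $b$ by nonnegativity. Suppose that $(\tilde e,\tilde y)$ beats it, and let $\tilde x$ be $x$ with $x|_u$ replaced by $\tilde y$. By (F2), $(\tilde e,\tilde x)$ is a pair at $t$ with the same state as $(e,x)$. It has the same load, and it is $\prec$-smaller by (F1). This is a contradiction.

It now suffices to show that $(e,x|_u)$ is offered to $Z_u$ for every $u$. This follows by a second induction, from the leaves upward. In cases E2-1 and E2-2 it is immediate, since $x|_u\in L(e)_u$.

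In case E2-3, let $\alpha$ be the choice of $x$ at $u$. The restrictions of $x$ to the two children are adjacent in $D(L(e),\alpha)$. Name the children so that this edge is directed from $y=x|_c$ to $y'=x|_d$. By the second induction $(e,y)\in Z_c$. Hence $e\cup y$ is an entry of the call at $d$ made for $\alpha$, and $y'$ is in its catalog.

The pair $(e\cup y,y')$ is unbeaten in that call. Indeed, suppose $(\tilde e\cup\tilde y,\tilde y')$ beats it. Both $\tilde y$ and $\tilde y'$ have the states prescribed by $\alpha$. Therefore $(\tilde e,\alpha\cup\tilde y\cup\tilde y')$ is a pair at $u$ that beats $(e,x|_u)$, which is impossible. By the induction on $\ell$, the call returns $(e\cup y,y')$. Consequently $(e,x|_u)$ is offered. ■

*Theorem 1:* For a quantized problem, each table $A_t$ contains exactly the best plans at $t$. In particular, step 3 solves (1).

*Proof:* Only plans are offered, so it suffices to show that every best plan $z$ at $t$ is offered. Use induction from the leaves upward. The restrictions of $z$ to the children are best, and so they are stored. This settles step 1 and the first case of step 2.

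In the second case, let $\alpha$ be the choice of $z$ at $t$. The call made for $\alpha$ satisfies (I1)–(I3), because a table has at most one plan per state and load. The pair $(z|_c,z|_d)$ is unbeaten, since adding $\alpha$ to a pair that beats it would contradict the choice of $z$. By Lemma 2 this pair is returned, and $z$ is offered. Finally, the $\prec$-least feasible plan at the root is both best and optimal. ■

To describe the effort, call a node $t$ *small* if it is light and $|T_t|\le|B|$. For a node $u$, count the sets of at most $j$ ancestors of $u$ that are empty or have a small highest member. Let $\Gamma_j$ be the largest such count.

Subtree sizes at least double from one light ancestor to the next, so a node has at most $1+\log_2|B|$ small ancestors. Also, no counted set contains the root. If $T$ has height $h$, it follows that

$$\Gamma_j\le(2+\log_2|B|)\,\nu^{j-1}\qquad\text{and}\qquad\Gamma_j\le\sum_{i=0}^j\binom hi.\tag{4}$$

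*Theorem 2:* For every $j\ge1$, steps 0–3 have effort

$$O\Big(j\,\nu\,\Gamma_j\,Q^j\big(M+Q|B|^{2^{-j}}\big)|B|\Big),\tag{5}$$

with an absolute implied constant.

*Proof:* The Appendix gives the following local bounds.

- A call of level $0$ costs $O(j|B|^{1+2^{-j}})$.
- A call of positive level at $t$ costs $O(jM|B|)$ per node of $T_t$, excluding its subcalls.
- The main procedure costs $O(M|B|)$ per node, excluding its calls and the first case of step 2.

Consider that first case. The nodes $t$ with $|T_t|>|B|$ form a tree whose leaves have disjoint subtrees in $T$. It has at most $\nu/|B|$ leaves, and the first case occurs only at its branching nodes. Each occurrence costs $O(Q|B|^2)$, for a total of $O(\nu Q|B|)$.

A call of level $j-i$ determines the chain $t_0,t_1,\dots,t_i$ of nodes at which its enclosing calls and the call itself are made. Here $t_0$ is small, and each later node is a proper descendant of the preceding one. Given the chain, the call is determined by one choice at the parent of each chain node. These parents are join nodes, so a chain accounts for at most $Q^{i+1}$ calls.

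Fix a node $u$. A call of positive level that visits $u$ has a chain of at most $j$ ancestors of $u$. There are at most $\Gamma_jQ^j$ such calls. A call of level $0$ at $u$ has $t_j=u$, and $t_0,\dots,t_{j-1}$ are ancestors of $u$. There are at most $\Gamma_jQ^{j+1}$ such calls. Multiplying by the local bounds and summing over $u$ gives (5). ■

*Corollary 1:* If (1) is quantized and $H$ is a forest, then (1) can be solved with effort

$$O\big(n|C|^2|B|^{3/2}\log|B|\big).$$

For every fixed $j\ge1$, it can also be solved with effort $O\big(n^j|C|^{j+1}(|C|+|B|^{2^{-j}})|B|\log|B|\big)$.

*Proof:* The second bound follows from (3), (4) and (5). If $|C|\le\sqrt{|B|}$, its case $j=1$ gives the first bound. Otherwise use the first case of step 2 at every join node. The effort is then (2), which is $O(n|C|^2|B|^{3/2})$ in this range. ■

*Remark 1:* Corollary 1 does not give a faster general convolution algorithm. Encoding arbitrary sequences of length $|B|$ in the cost tables requires $n|C|^2=\Omega(|B|)$, and then the bounds above are at least quadratic in $|B|$.

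### C. Budget without Quantization

Now let the loads be arbitrary nonnegative reals. Replacing the tables $Z_u$ by Pareto lists would not give a bound in terms of $P$. Only some pairs are offered to $Z_u$, and a subset can have more nondominated points than the whole set. The next procedure therefore computes complete Pareto lists for unions of a few subtrees. It uses the following known result.

*Lemma 3 ([13]–[15]):* Fix $r\ge1$. For $i=1,\dots,r+1$, let $R_i$ be a set of at most $P$ tuples on the coordinates $\{1,\dots,r+1\}\setminus\{i\}$. At most $P^{1+1/r}$ tuples on all $r+1$ coordinates have their projections in $R_1,\dots,R_{r+1}$. They can be listed deterministically with effort $O(P^{1+1/r}\log(2P))$.

A set $G$ of nodes is *admissible* if it is empty, or if it has a member $u$ such that every other member is the sibling of a light ancestor of $u$. Fix one such $u$ and call it *active*. The subtrees of the members are pairwise disjoint. Let $G'$ be obtained from $G$ by replacing $u$ with its children.

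*Lemma 4:* If $G$ is admissible, then so are its subsets and, for nonempty $G$, the set $G'$. For fixed $r$, there are $O(\nu\log^{r-1}\nu)$ admissible sets with at most $r$ members.

*Proof:* A subset containing $u$ is admissible. In a nonempty subset without $u$, let $t$ be the deepest member. The other members are siblings of light ancestors of the parent of $t$, so $t$ can serve as the active node.

If $u$ is a leaf, then $G'\subset G$. Otherwise the only child or the light child of $u$ can serve as the active node of $G'$. The count holds because a node has at most $\log_2\nu$ light ancestors. ■

A *group* $(G,\sigma)$ consists of an admissible set and an assignment $\sigma$ to $\bigcup_{t\in G}S_t$. A *solution* of the group has one plan at each member, with the state given by $\sigma$, and has total load at most $b$. A solution $z'$ *dominates* $z$ if $z'\prec z$ and $z'$ has no larger load. Let $\mathcal P(G,\sigma)$ be the set of undominated solutions.

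The solutions of a group are those of a subproblem of (1): keep the terms assigned to its subtrees and the $g_i$ of the variables owned there, and fix $\sigma$. By the definition of $\prec$, undominated solutions give distinct Pareto-optimal points. Hence $|\mathcal P(G,\sigma)|\le P$.

**step R0 (initialization):** Fix $r\ge1$. The empty group has only the empty solution. Process the other groups with $|G|\le r$ in increasing order of $\sum_{t\in G}|T_t|$, using steps R1 and R2.

**step R1 (candidates):** For each choice $\alpha$ at the active node that agrees with $\sigma$, give the members of $G'$ the states prescribed by $\sigma$ and $\alpha$.

- If $|G'|\le r$, take the stored solutions for $G'$.
- If $|G'|=r+1$, use Lemma 3 to list the tuples of plans whose restriction to $G'\setminus\{t\}$ is a stored solution for every $t\in G'$.

Add $\alpha$ to each result. Those of load at most $b$ are the candidates.

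**step R2 (pruning):** Sort the candidates, over all $\alpha$, by $\prec$. Store those whose load is smaller than that of every earlier candidate.

**step R3 (output):** Return the cheapest stored solution of the group consisting of the root, or report infeasibility if there is none.

*Theorem 3:* For every fixed $r\ge1$, steps R0–R3 solve (1), without quantization, with effort

$$O\Big(\nu\,(Q\log\nu)^{r-1}\big(M+QP^{1/r}\big)P\log(\nu MP)\Big).\tag{6}$$

*Proof:* It is shown by induction that the stored set is $\mathcal P(G,\sigma)$. By Lemma 4, all sets used in step R1 are admissible. Their subtrees have fewer nodes in total, so they have already been processed.

Let $z\in\mathcal P(G,\sigma)$, and let $\alpha$ be its choice at the active node. The restriction of $z$ to the subtrees of any subset of $G'$ is undominated in the corresponding group. Otherwise (F1) and (F2) would give a solution dominating $z$. Thus $z$ is a candidate.

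Every candidate is a solution of the group. Domination is a strict partial order on a finite set, so each candidate outside $\mathcal P(G,\sigma)$ is dominated by one inside it. Step R2 removes exactly the candidates dominated by other candidates. This completes the induction. At the root, the $\prec$-least feasible plan is undominated and optimal.

For the effort, fix $G$. Each nonactive member is a child of a join node and has at most $Q$ states. If the active node is a join node, there are at most $Q^r$ pairs $(\sigma,\alpha)$, each giving at most $P^{1+1/r}$ candidates. Otherwise there are at most $Q^{r-1}M$ pairs, each giving at most $P$ candidates. Listing, sorting and searching add a factor $O(\log(\nu MP))$, by Lemma 3 and the Appendix. Lemma 4 now gives (6). ■

*Corollary 2:* If $H$ is a forest, then for every fixed $r\ge1$ problem (1) can be solved with effort

$$O\big(n(\log n)^{r-1}|C|^r(|C|+P^{1/r})P\log(n|C|P)\big).$$

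It can also be solved with effort $O(n|C|^2P^{3/2}\log^2(n|C|P))$. Neither quantization nor knowledge of $P$ is needed.

*Proof:* Substitute (3) into (6). For the second bound, interleave the runs with $r=1$ and $r=2$, and stop when one finishes. The first meets the bound if $|C|\ge\sqrt P$, and the second otherwise. ■

*Remark 2:* Ordinary Pareto DP needs a bound on the lists of single subtrees only. Theorem 3 needs one for unions of up to $r$ subtrees, and these lists can be longer. For quantized problems both are bounded by $|B|$.

## III. Dynamic Programming with General Interaction Graph

The *treewidth* of $H$ is the least $w$ for which some decomposition has all bags of size at most $w+1$. Forests have treewidth at most one. For fixed $w$, Bodlaender and Hagerup [17] construct the following with effort $O(n)$, each with $O(n)$ nodes:

- a decomposition with bags of size at most $w+1$;
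- a decomposition of height $O(\log n)$ with bags of size at most $3w+3$.

Since the $X_k$ are distinct subsets of bags, $m=O(n)$. Each $F_k$ can be assigned to the deepest owner of its variables, whose bag contains $X_k$.

*Theorem 4:* Let $H$ have treewidth at most a fixed $w$. If (1) is quantized, it can be solved with each of the following efforts.

(a) For fixed $\delta\in(0,1/2]$ and $j=\lceil\log_2(1/\delta)\rceil$,
$$O\big(n(\log n)^j\,|C|^{3(w+1)(j+1)}\,|B|^{1+\delta}\big).$$

(b) $n|B|\,(|C|\log n)^{O(\log\log|B|)}$.

(c) For fixed $|C|$ and fixed $\varepsilon>0$, $O(n^{1+\varepsilon}|B|\log^\kappa|B|)$, where $\kappa$ depends only on $w$, $|C|$ and $\varepsilon$.

Without quantization, for each fixed $r\ge1$, it can be solved with effort

(d) $O\big(n(\log n)^{r-1}|C|^{r(w+1)}P^{1+1/r}\log(n|C|P)\big)$.

*Proof:* For (d), apply Theorem 3 to the first decomposition. For the other parts, use the second, which has $Q\le M\le|C|^{3(w+1)}$ and $h=O(\log n)$. Theorems 1 and 2 give the effort

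$$O\big(j\,n\,\Gamma_j\,|C|^{3(w+1)(j+1)}|B|^{1+2^{-j}}\big).\tag{7}$$

By (4), $\Gamma_j\le(h+1)^j$, which proves (a). For $j=\lceil\log_2\log_2|B|\rceil$ it holds that $|B|^{2^{-j}}\le2$, which proves (b).

For (c), keep this $j$. For any $\eta\in(0,1]$, (4) gives

$$\Gamma_j\le\eta^{-j}\sum_{i=0}^h\binom hi\eta^i=\eta^{-j}(1+\eta)^h.$$

Choose a constant $\eta$ with $(1+\eta)^h\le n^\varepsilon$. Apart from $n^{1+\varepsilon}|B|$, the factors in (7) are then $2^{O(j)}=(\log|B|)^{O(1)}$. ■

The method of [1] for arbitrary graphs enumerates the values on a feedback vertex set and solves the remaining forest. It inherits the improvement of Corollary 1.

*Corollary 3:* Let (1) be quantized, and let a set of $f$ vertices whose removal makes $H$ a forest be given. Then (1) can be solved with effort $O\big(|C|^{f+2}(m+n|B|^{3/2}\log|B|)\big)$.

*Proof:* For each assignment to these $f$ variables, subtract its resource use from $b$, and skip it if the result is negative. Each term now has at most two free variables, because they form a clique in a forest. Tabulate the terms and merge those with the same free variables, with effort $O(m|C|^2)$. Apply Corollary 1 and keep the best result. ■

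## IV. Conclusions

For quantized resource allocation on trees, the budget exponent of [1] drops from $2$ to $3/2$, up to a logarithm, with the same factor $n|C|^2$. On trees and graphs of fixed treewidth, every exponent above one is attainable with effort nearly linear in $n$ and polynomial in $|C|$. The latter statement also holds without quantization, with $P$ in place of $|B|$.

No lower bound is claimed. For trees with $|C|\ge\sqrt{|B|}$, Corollary 1 does not improve on (2), and faster convolution [4] can do slightly better there. Also, the exponent of $|C|$ in Theorem 4(a) grows like $\log(1/\delta)$. Whether it can be made independent of $\delta$ is left open.

## Appendix

This appendix gives the data structures used in Theorems 2 and 3.

*Plans and comparisons.* A stored plan is a record of its cost, its load, its top choice and pointers to its stored restrictions at the children. The output assignment is recovered by following these pointers.

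Once all plans at a node are stored, they are ranked by their preorder lists of choices. This order is the lexicographic order of the tuples (top choice, ranks at the children). In Section II-B, a radix sort computes the ranks with effort $O(M|B|)$ per node. Two plans offered to $A_t$ are therefore compared with constant effort.

Two pairs offered to a table $Z_u$ consist of stored plans on the same disjoint subtrees, at most $j+2$ in number. Each subtree is an interval of the preorder. Ties in cost and load are thus resolved by comparing ranks in the order of these intervals. Hence creating or comparing pairs costs $O(j)$. A call of level $0$ needs cells for one state only and offers at most $|B|^{1+2^{-j}}$ pairs, which gives its stated cost.

*Catalogs.* Step E1 treats one catalog at a time and proceeds downward along the pointers. Duplicates are detected by stamping the plan records. Each member of $L_u$ is stored as an item linked to its restrictions at the children and to its extensions at the parent. By (I3), there are at most $|B|$ items per node over all catalogs. A pair $(e,y)$ in $Z_u$ points to the item of $y$ in $L(e)_u$.

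*Extension.* A table $Z_u$ has at most $M|B|$ cells. Step E2-1 makes at most $M|B|$ offers. So does step E2-2, since an offer is determined by a choice at $u$ and one of at most $|B|$ compatible cells of $Z_c$.

In step E2-3, for each of at most $Q\le M$ choices, a constant number of scans of the items builds all degrees and out-neighborhoods with effort $O(|B|)$. Each out-neighbor points to the item at $u$ that defines its edge. Each new entry points to the pair from which it came. Each subcall has at most $|B|$ entries and returns at most $|B|$ pairs, so preparing it and reading its output cost $O(j|B|)$. The total is $O(jM|B|)$ per node.

*Groups.* In Section II-C, every plan in a stored solution is undominated in its own one-member group. It is identified with the record stored there by binary search on (top choice, ranks at the children). The order in step R0 ensures that these records are ranked, by sorting, before a larger group needs them. A candidate is then a choice and at most $r+1$ ranks, so candidates are compared with effort $O(r)$. Groups are located through a balanced search tree.
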